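# Mutation Weights in Stochastic Search for a Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an algorithm which, with probability $p$, applies an unconditionally accepted mutation preserving the set of global minima, and otherwise makes a step of an elitist random search whose proposal density is bounded above and away from zero. Under two nondegeneracy conditions on the mutation we give a necessary and sufficient condition for stochastic convergence. Under the same conditions, lowering $p$ never turns a divergent algorithm into a convergent one, and an example shows that it can do the opposite. For a class of mutations which expand near a nondegenerate minimum, used with weights $p_t=\exp(-\sqrt{c\log t})$, we find the critical value of $c$ for almost sure convergence.

**Keywords** Global optimization · Random search · Mutation · Iterated function system · Renewal theorem

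**Mathematics Subject Classification** 90C15 · 60J20

Stochastic optimization procedures often combine steps of two kinds. Elitist steps keep the better of two points. Mutations are accepted whatever they do to the cost function. The user decides how often each kind is applied, and it is natural to expect that a harmful mutation can be made safe by applying it rarely enough.

Ombach and Tarłowski (2012, Sect. 7) describe such a combination as an iterated function system (IFS), in which a method $T_i$ is drawn with a fixed weight at every step. They prove convergence when the methods preserve the set $A^\star$ of global minima, are almost everywhere continuous, and strictly decrease the cost on weighted average. They close with an informal suggestion: if one of the methods is the pure random search (PRS), then the weights can be chosen so that this decrease takes place. However, the gain of PRS tends to zero near $A^\star$, so the suggestion needs examination. We therefore ask: *for which weights does the IFS algorithm actually converge?*

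The answer runs against the expectation above. Suppose that the mutation can cross every intermediate level of the cost upwards, and that its moves out of some set of worst points have a bounded density. We show that stochastic convergence is then equivalent to the divergence of one explicit integral. This integral is monotone in the weight, in the unexpected direction: if the algorithm converges, it still converges when the mutation is used *more* often. We also show, without these two assumptions, that if the averaged decrease holds for one weight, then the algorithm converges for every weight in $(0,1)$. Finally, for a class of expanding mutations, which no constant weight can neutralize, we determine how fast the weight must vanish to give almost sure convergence.

The earlier results on this scheme that we know of are sufficient conditions. Rudolph (1994) treats non-elitist strategies by supermartingales. The Lyapunov method of Ombach and Tarłowski (2012) is developed in Tarłowski (2011, 2014), and Tarłowski (2017) extends it beyond supermartingales, with an application to simulated annealing. For random maps with an invariant set, attraction and repulsion are usually decided by the sign of an average growth rate; see Benaïm and Schreiber (2019), and Athreya and Schuh (2003) for a critical case. Our criterion needs no linearization, and in Theorems 2 and 3 it settles cases in which the mutation moves at a subexponential rate. Our main tool is the regeneration technique of Athreya and Ney (1978) and Nummelin (1978). The result on vanishing weights is in the spirit of the cooling theorem of Hajek (1988), although the scale and the mechanism differ.

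The main result, Theorem 1, is stated in Sect. 1. Sections 2 and 3 contain estimates of waiting times and the renewal structure, and Sect. 4 completes the proof. In Sect. 5 we apply the criterion to examples. Section 6 treats nonautonomous schedules under a relaxed decrease condition, and Sect. 7 treats vanishing weights.

## 1

Let $A$ be a compact metric space and let $f:A\to\mathbb R$ be continuous, normalized so that $\min f=0$. Put $A^\star=\{f=0\}$. Throughout the paper $\nu$ is a Borel probability measure with support $A$ such that $\nu(f=c)=0$ for every $c$. Define

$$v(x)=\nu\big(\{y: f(y)<f(x)\}\big).$$

Then $v$ is a continuous nondecreasing function of $f$, it vanishes exactly on $A^\star$, and $\nu(v<u)=\nu(v\le u)=u$ for $u\in[0,1]$. By compactness, $X_t\to A^\star$ is equivalent to $v(X_t)\to0$, both in probability and almost surely.

A *search step* from $x$ draws a proposal $y$ from a probability distribution $q(x,y)\nu(\mathrm dy)$, where $q$ is measurable and

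$$0<q_-\le q(x,y)\le q_+<\infty .$$

If $f(y)<f(x)$, the point moves to $y$ and we call the step a *success*. Otherwise it stays at $x$. PRS is the case $q\equiv1$. We denote by $S$ the transition kernel of a search step and by $r(x)$ its probability of success. Thus $q_-v\le r\le q_+v$.

A *mutation* replaces $x$ by $T(x,Y)$, where $T:A\times B\to A$ is measurable and $Y$ is drawn afresh from a fixed distribution on a measurable space $B$. Its kernel is denoted by $Q$. As in Ombach and Tarłowski (2012), we always assume:

(B) $T(x,y)\in A^\star$ for all $x\in A^\star$ and $y\in B$.

Given weights $p_t\in[0,1]$, we consider the following scheme.

**Algorithm**

0. Draw $X_0$ from an initial distribution and set $t=1$.
1. With probability $p_t$, independently of the past, obtain $X_t$ from $X_{t-1}$ by a mutation. Otherwise obtain it by a search step.
2. Increase $t$ by one and go to Step 1.

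We call the algorithm *convergent* if $\operatorname{dist}(X_t,A^\star)\to0$ in probability for every initial distribution. For a constant weight, we call it *divergent* if this fails for every initial distribution not concentrated on $A^\star$ and, in addition, there is a stationary distribution $\pi$ with $\pi(A^\star)=0$.

Let $Z_0,Z_1,\dots$ be the Markov chain with kernel $Q$, which uses mutations only. For $s>0$ define

$$L_s(x)=E_x\sum_{k=0}^\infty\ \prod_{j=0}^k\frac1{1+s\,r(Z_j)}\in(0,\infty].\tag{1}$$

We will use two conditions on the mutation.

(M1) For every $u\in(0,1)$, $\ \int_{\{v<u\}}Q(x,\{v>u\})\,\nu(\mathrm dx)>0$.

(M2) There are $u\in(0,1)$ and $C<\infty$ such that $Q(x,D)\le C\nu(D)$ whenever $v(x)\ge u$ and $D\subset\{v<u\}$ is a Borel set.

Condition (M1) says that the mutation can do harm at every level. Condition (M2) holds, for instance, if the mutation has a bounded density when started near the maxima of $f$. It also holds if the mutation never lowers the cost. No continuity of $T$ is required.

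**Theorem 1** *Let $p_t=p\in(0,1)$ for all $t$, and let $s=(1-p)/p$.*

1. *If* (M1) *holds and $\int_{\{v<u\}}L_s\,\mathrm d\nu=\infty$ for some $u<1$, then the algorithm is convergent.*
2. *If $\int_AL_s\,\mathrm d\nu<\infty$, then the algorithm is divergent.*
3. *If* (M1) *and* (M2) *hold, then the algorithm is convergent if and only if*

$$\int_AL_s\,\mathrm d\nu=\infty .\tag{2}$$

Since $L_s$ is nonincreasing in $s$, we obtain the following.

**Corollary 1** *Assume* (M1) *and* (M2). *If the algorithm is convergent with a constant weight $p\in(0,1)$, then it is convergent with every constant weight in $(p,1)$. If it is divergent with weight $p$, then it is divergent with every constant weight in $(0,p)$.*

*Remark 1* Several mutations with fixed relative weights form a single kernel $Q$. The results therefore apply to an IFS made of PRS and any finite family of other methods satisfying (B).

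## 2

Let $\sigma\ge1$ denote the time of the first success. In this section we relate it to $L_s$.

**Lemma 1** *We have $(1+sr)L_s=1+QL_s$. If $g:A\to[0,\infty]$ is measurable and $1+Qg\le(1+sr)g$, then $L_s\le g$.*

*Proof* Let $L^{(N)}$ be the part of (1) with $k<N$. Then $L^{(0)}=0$ and $(1+sr)L^{(N+1)}=1+QL^{(N)}$. The first claim follows by monotone convergence and the second by induction. □

**Lemma 2** *If $p_t=p=1/(1+s)$ for all $t$, then $E_x\sigma=L_s(x)/p$. If $p_t\le1/(1+s)$ for all $t$, then*

$$E_x\sum_{t=1}^{\sigma}p_t\le L_s(x).\tag{3}$$

*Proof* Let the weight be constant. At a point $z$, the waiting time for a mutation or a success is geometric with mean $1/(p(1+sr(z)))$. It ends with a mutation with probability $1/(1+sr(z))$. Summing over the points $Z_0,Z_1,\dots$ visited before $\sigma$ gives the first claim.

To prove (3) we may assume $L_s(x)<\infty$. On $\{\sigma\ge t\}$, the conditional expectation of $L_s(X_t)1_{\{\sigma>t\}}$ given the past up to time $t-1$ is the value at $X_{t-1}$ of

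$$p_tQL_s+(1-p_t)(1-r)L_s=L_s-p_t+\big(p_t(1+s)-1\big)rL_s\le L_s-p_t .$$

Taking expectations and summing over $t$ gives (3). □

The next lemma shows that, if $L_s$ is integrable, the algorithm cannot spend almost all its time at low levels.

**Lemma 3** *Assume that $L_s$ is $\nu$-integrable, that $p_t\le1/(1+s)$ for all $t$, and that $p_t\ge\underline p>0$ for $t\le N$. Let $\tau$ be a stopping time and $u\in(0,1)$. Let $V$ be the number of times $0\le t<\tau\wedge N$ with $v(X_t)\ge u$. Then*

$$E(\tau\wedge N-\sigma)^+\le\frac{q_+}{\underline p}\left(E(\tau\wedge N)\int_{\{v<u\}}L_s\,\mathrm d\nu+EV\int_AL_s\,\mathrm d\nu\right).$$

*Proof* Let $\sigma_t$ be the waiting time from $t$ to the next success. Cutting the time axis at the successes, we get

$$(\tau\wedge N-\sigma)^+\le\sum_{t=1}^N1_{\{t\le\tau\}}\,1_{\{\text{step }t\text{ is a success}\}}\min(\sigma_t,N-t).$$

Apply (3) to the shifted weights. It shows that, given the past up to time $t$, the last factor has expectation at most $L_s(X_t)/\underline p$.

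The event $\{t\le\tau\}$ is known at time $t-1$. A success places $X_t$ in $\{f<f(X_{t-1})\}$, with density at most $q_+$ with respect to $\nu$. If $v(X_{t-1})<u$, this set is contained in $\{v<u\}$. Otherwise we enlarge it to $A$. Summing over $t$ proves the lemma. □

## 3

Since $q\ge q_-$, a proposal can be generated in the following way. With probability $q_-$, independently of the past, it is drawn from $\nu$; we then call it *blind*. Otherwise it is drawn from the residual density. From now on the past includes these auxiliary choices.

In this section the weight $p\in(0,1)$ is constant. Put $P=pQ+(1-p)S$ and $\beta=(1-p)q_-$, and let $\nu_u$ be $\nu$ conditioned on $\{v<u\}$. We call $t$ a *$u$-renewal* if $v(X_{t-1})\ge u$ and step $t$ is a search step with a blind proposal in $\{v<u\}$. Such a step is a success, and

$$\operatorname{Prob}(t\text{ is a }u\text{-renewal}\mid\text{past up to }t-1)=\beta u\,1_{\{v(X_{t-1})\ge u\}}.\tag{4}$$

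Given that $t$ is a $u$-renewal, $X_t$ has distribution $\nu_u$ independently of the earlier history. So the $u$-renewals form a delayed renewal process, whose gaps may be infinite. Let $\tau_u$ be the first of them, and let $m_u=E_{\nu_u}\tau_u$ be the mean gap.

We use the classical renewal theorem (Feller 1968, Chap. XIII). Let $b_t$ be the probability of a renewal at time $t$. If $m_u=\infty$, then $b_t\to0$. If $m_u<\infty$, then the Cesàro means of $b_t$ tend to $\operatorname{Prob}(\tau_u<\infty)/m_u$.

Define the occupation measure

$$\xi(D)=E_{\nu_u}\#\{0\le t<\tau_u:X_t\in D\}.\tag{5}$$

Its total mass is $m_u$, and (4) gives $\xi(v\ge u)\le1/(\beta u)$. If $\tau_u<\infty$ almost surely under $\nu_u$, then $X_{\tau_u}$ and $X_0$ have the same distribution, and hence $\xi P=\xi$.

**Proposition 1** *Let $u\in(0,1)$. If $m_u<\infty$, the algorithm is divergent. If $m_u=\infty$ and* (M1) *holds, it is convergent.*

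*Proof* Let $m_u<\infty$. Then $\pi=\xi/m_u$ is stationary. By (B), no renewal can follow a visit to $A^\star$, so $\pi(A^\star)=0$.

From any $x\notin A^\star$, the first step has positive probability of being a blind success in $\{v<\min(u,v(x))\}$. The resulting distribution is absolutely continuous with respect to $\nu_u$. Hence $\operatorname{Prob}(\tau_u<\infty)>0$ unless $X_0\in A^\star$ almost surely. By (4) and the renewal theorem, $\operatorname{Prob}(v(X_t)\ge u)$ then does not tend to zero.

Now let $m_u=\infty$ and assume (M1). By (4) and the renewal theorem, $\operatorname{Prob}(v(X_t)\ge u)\to0$. We have to replace $u$ by an arbitrary $w\in(0,1)$. Put

$$\mu=\sum_{N\ge0}\nu_wP^N,\qquad \bar u=\sup\{a:\mu(v>a)>0\}\ge w .$$

For $0<a<\bar u$, formula (4) gives $\nu_a\ll\mu$. Hence $\nu_{\bar u}\ll\mu$, and therefore $\nu_{\bar u}Q\ll\mu$. If $\bar u<1$, then (M1) yields $\mu(v>\bar u)>0$, which contradicts the definition of $\bar u$.

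Thus $\bar u=1$, and $\delta=\nu_wP^N(v\ge u)$ is positive for some $N$. It follows that

$$\beta w\delta\operatorname{Prob}(v(X_t)\ge w)\le\operatorname{Prob}(v(X_{t+1+N})\ge u)\longrightarrow0 .\qquad\square$$

## 4

*Proof of Theorem 1* Every renewal is a success, so $\tau_u\ge\sigma$. By Lemma 2,

$$m_u\ge E_{\nu_u}\sigma=\frac1{pu}\int_{\{v<u\}}L_s\,\mathrm d\nu .$$

Statement 1 now follows from Proposition 1.

To prove statement 2, choose $u\in(0,1)$ so small that $(q_+/p)\int_{\{v<u\}}L_s\,\mathrm d\nu\le1/2$. Apply Lemma 3 with the initial distribution $\nu_u$ and $\tau=\tau_u$. Here $EV\le\xi(v\ge u)\le1/(\beta u)$, so

$$\frac12E(\tau_u\wedge N)\le\left(\frac1{pu}+\frac{q_+}{p\beta u}\right)\int_AL_s\,\mathrm d\nu .$$

Letting $N\to\infty$ gives $m_u<\infty$, and Proposition 1 applies.

For statement 3, take $u$ and $C$ from (M2). By statements 1 and 2, it suffices to show that if $I=\int_{\{v<u\}}L_s\,\mathrm d\nu$ is finite, then $L_s$ is bounded on $\{v\ge u\}$.

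Put $K=(1+CI)/(sq_-u)$. Let $g=L_s$ on $\{v<u\}$ and $g=\min(L_s,K)$ on $\{v\ge u\}$. Since $g\le L_s$, we have $1+Qg\le(1+sr)L_s$ everywhere. On $\{v\ge u\}$ we also have

$$1+Qg\le1+CI+K\le(1+sr)K .$$

So $1+Qg\le(1+sr)g$ on $A$, and Lemma 1 gives $L_s\le g$. □

## 5

We first show that extra weight on PRS can destroy convergence, even for a continuous deterministic mutation of an interval. We write $a\asymp b$ when $a/b$ lies between two positive constants.

Let $A=[-1,2]$, let $\nu$ be uniform and let $q\equiv1$. For a parameter $\lambda>0$ put

$$f(x)=\begin{cases}\sqrt{-x},&x\le0,\\ x,&x\ge0,\end{cases}\qquad T(x)=\begin{cases}x/(1+\lambda\sqrt{-x})^2,&x\le0,\\ \min(2x,2),&x\ge0.\end{cases}$$

**Theorem 2** *With a constant weight $p\in(0,1)$, this algorithm is convergent if $p\ge1/(1+3\lambda)$ and divergent otherwise. In particular, every number in $(0,1)$ occurs as a critical weight.*

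*Proof* For $c\in(0,2)$, the map $T$ sends $(c/2,c)$ into $\{f>c\}$, which gives (M1). It sends $\{f\ge3/2\}=[3/2,2]$ into itself, which gives (M2).

For $x>0$ the chain $Z_k$ reaches the fixed point $2$, where $r=1$, within $\log_2(2/x)+1$ steps. So $L_s(x)\le\log_2(2/x)+1+1/s$, which is integrable on $(0,2]$.

For $x<0$ we have $1/f(Z_j)=1/f(x)+\lambda j$, and $r=(f+f^2)/3$ on $[-1,0]$. Therefore, uniformly in $x$ and $k$,

$$\sum_{j=0}^k\log(1+sr(Z_j))=\frac s{3\lambda}\log(1+\lambda kf(x))+O(1).$$

This gives

$$L_s(x)\asymp\sum_{k\ge0}(1+\lambda kf(x))^{-s/(3\lambda)} .$$

If $s\le3\lambda$, the sum is infinite. If $s>3\lambda$, it is $O(1/f(x))=O(|x|^{-1/2})$, which is integrable. Theorem 1 completes the proof. □

In this example the mutation is helpful to the left of the minimum and harmful to the right. PRS, although it lowers the cost, keeps moving the point from the left side to the right.

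Our second application is noise whose size decreases with the cost. Let $A$ be the closed Euclidean unit ball in $\mathbb R^n$, let $\nu$ be uniform, and assume $c_1|x|^2\le f(x)\le c_2|x|^2$ with $c_1,c_2>0$. Let the mutation of $x\ne0$ be uniform on $B(x,\rho(x))\cap A$, where $B(x,\rho)$ is the Euclidean ball and

$$\rho(x)=\kappa f(x)^\gamma,\qquad\kappa>0,\quad\gamma>1/2 .$$

The point $0$ is kept fixed.

**Theorem 3** *For every constant weight $p\in(0,1)$ and every $\kappa>0$, this algorithm is convergent if $\gamma\ge n/4$ and divergent if $\gamma<n/4$.*

*Proof* Outside any neighborhood of $0$ the mutation has a bounded density, so (M2) holds. For $u\in(0,1)$, the nonempty open sets $\{v<u\}$ and $\{v>u\}$ have a dense union. As $A$ is connected, their closures meet, and $\rho>0$ at a common point. This gives (M1).

Since $\gamma>1/2$, we can take $\delta\in(0,1/2)$ so small that $\rho(x)\le|x|/2$ for $|x|\le\delta$.

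*Step 1.* Let $\gamma<n/4$. Put $b=4\gamma-2\in(0,n-2)$ and $g(x)=|x|^{-b}$. Then

$$\Delta g=-b(n-2-b)|x|^{-b-2},\qquad \rho(x)^2\asymp|x|^{b+2}.$$

If $\Delta g\le-a$ on a ball of radius $\rho$, then the mean of $g$ over the ball is at most its value at the center minus $a\rho^2/(2n+4)$. Hence $Qg-g\le-c$ on $0<|x|\le\delta$, for some $c>0$.

On $|x|>\delta$ the function $Qg$ is bounded, because $g$ is integrable, and $r$ is bounded away from zero. So $g/c+C$ satisfies the inequality of Lemma 1 for large $C$. Thus $L_s$ is integrable and the algorithm is divergent.

*Step 2.* Let $\gamma\ge n/4$, and suppose that the algorithm is not convergent. By Theorem 1 it has a stationary distribution $\pi$ with $\pi(\{0\})=0$. For $0<\varepsilon<\delta/2$ put

$$\psi_\varepsilon(x)=\int_{\min(|x|,\delta)}^\delta\min(t/\varepsilon,1)^n\,t^{1-n}\,\mathrm dt .$$

This function is continuous and nonnegative, and it vanishes for $|x|\ge\delta$. In the sense of distributions, $\Delta\psi_\varepsilon\ge-n\varepsilon^{-n}1_{\{|x|\le\varepsilon\}}$. Hence $Q\psi_\varepsilon\ge\psi_\varepsilon$ for $|x|>2\varepsilon$, while for $|x|\le2\varepsilon$

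$$Q\psi_\varepsilon-\psi_\varepsilon\ge-\frac{\rho^2}{2\varepsilon^n}\ge-C\varepsilon^{4\gamma-n}\ge-C .$$

Since $\pi(|x|\le2\varepsilon)\to0$, we get

$$\liminf_{\varepsilon\to0}\int(Q\psi_\varepsilon-\psi_\varepsilon)\,\mathrm d\pi\ge0.\tag{6}$$

For the search step,

$$S\psi_\varepsilon(x)-\psi_\varepsilon(x)\ge q_-\int_{\{f<f(x)\}}\psi_\varepsilon\,\mathrm d\nu-q_+v(x)\psi_\varepsilon(x).$$

If $f(x)>c_2\delta^2$, the domain of integration contains the support of $\psi_\varepsilon$, and the integral tends to $\delta^2/2$. Moreover $v(x)\le C'|x|^n$, so $v\psi_\varepsilon\le C'\delta^2/2$, with $C'$ independent of $\varepsilon$ and $\delta$. Therefore

$$\liminf_{\varepsilon\to0}\int(S\psi_\varepsilon-\psi_\varepsilon)\,\mathrm d\pi\ge\frac{\delta^2}2\Big(q_-\pi(f>c_2\delta^2)-q_+C'\pi(|x|\le\delta)\Big).$$

The right side is positive for small $\delta$. Together with (6), this contradicts $\int(P\psi_\varepsilon-\psi_\varepsilon)\,\mathrm d\pi=0$. □

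*Remark 2* For $f(x)=|x|^2$ we have $Qf-f\asymp|x|^{4\gamma}$ and $f-Sf\asymp|x|^{n+2}$ near $0$. So for $\gamma<(n+2)/4$ no weight makes the cost decrease on average, although every weight gives convergence once $\gamma\ge n/4$. The exponent $n/4$ is the threshold for integrability of $\rho^{-2}$. It also appears in Engquist et al. (2023), for a regularized diffusion with cost-dependent noise and no search steps.

We finally show that (M2) cannot be omitted from Corollary 1, and hence from statement 3 of Theorem 1.

**Proposition 2** *Let $A=[0,1]$, $f(x)=x$, $q\equiv1$, and let $\nu$ be uniform. There is a measurable mutation satisfying* (B) *and* (M1) *for which the algorithm with constant weight $p\in(0,1)$ is convergent if and only if $p(1-p)\ge1/5$.*

*Proof* Put $z_k=1-2^{-k}$ for $k\ge0$. For $k\ge1$ put

$$w_k=5^{-k}2^{-(k+1)(k+2)/2},\qquad I_k=(z_{k-1},z_k)\setminus\{w_1,w_2,\dots\}.$$

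The mutation sends a point of $I_k$ to $z_{k+1}$ or to $w_k$, with probability $1/2$ each. It fixes $0$ and all the $w_k$, and sends the remaining points to $1/2$. Conditions (B) and (M1) are clear.

Take $u=1/2$. Almost surely the algorithm leaves each $w_k$ for a point of $I_1$, from which it jumps to $z_2$ with probability $p/2$. So under $\nu_u$ it visits $[1/2,1]$ infinitely often, and $\tau_u<\infty$. Hence the measure $\xi$ of (5) is invariant. It is finite on $[1/2,1]$, and $\xi(I_1)\le(2/p)\,\xi(\{z_2\})<\infty$.

Let $h_k=\xi([z_k,1])$. Invariance, applied to $I_k$ and to $[z_{k+1},1]$, gives

$$\xi(I_k)=(1-p)2^{-k}h_k+O(2^{-k})\,\xi(I_k),$$

$$h_{k+1}=\frac p2\sum_{j\ge k}\xi(I_j)+(1-p)2^{-k-1}h_{k+1},$$

where the $O$-term is nonnegative. In particular all $h_k$ are positive. By the first relation, $\sum_{j>k}\xi(I_j)=O(2^{-k})h_{k+1}$. Therefore

$$h_{k+1}=p(1-p)2^{-k-1}h_k\,(1+O(2^{-k})),$$

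and so $\xi(I_k)\asymp h_{k+1}\asymp(p(1-p))^k\,2^{-(k+1)(k+2)/2}$.

Before $\tau_u$, the point $w_k$ is entered $p\,\xi(I_k)/2$ times on average, and each stay has mean length $1/((1-p)w_k)$. Thus $\xi(\{w_k\})\asymp(5p(1-p))^k$. It follows that $m_u=\infty$ exactly when $5p(1-p)\ge1$, and Proposition 1 applies. □

## 6

We return to the decrease condition of Ombach and Tarłowski (2012). For our algorithm it reads

$$p\,(Qf-f)<(1-p)(f-Sf)\quad\text{on }A\setminus A^\star.\tag{7}$$

We show that the sizes of the two coefficients do not matter for stochastic convergence. In this section the mutation kernel $Q_t$ may depend on time, and neither (M1) nor (M2) is assumed. The weights may equal $0$ or $1$, so deterministic schedules are included.

**Theorem 4** *Assume that:*

(C) *There is $K\in[0,\infty)$ such that $Q_tf-f\le K(f-Sf)$ on $A$ for all $t$.*

(U) *There are $t_0\ge1$ and $\delta>0$ such that $\sum_{i=1}^{t_0}(1-p_{t+i})\ge\delta$ for all $t\ge0$.*

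*Then $Ef(X_t)\to0$, uniformly in the initial distribution. In particular, if* (7) *holds for one $p\in(0,1)$, then the algorithm is convergent with every constant weight in $(0,1)$.*

*Proof* For $\theta>0$ put

$$h_\theta=\min(f/\theta,1),\qquad\chi(\theta)=\int(1-h_\theta)\,\mathrm d\nu .$$

The function $\chi$ is nondecreasing and takes values in $(0,1)$. Let $K'=Kq_+$. Fix $\theta$ and write $\chi=\chi(\theta)$.

If $f(x)\le\theta$, then $f(x)-Sf(x)\le q_+\chi f(x)$. So (C) gives, on all of $A$,

$$Q_th_\theta\le\min\big((1+K'\chi)f/\theta,\ 1\big).$$

After a search step the cost exceeds neither the old cost nor the cost of the proposal. Hence

$$Sh_\theta\le\min\big(f/\theta,\ 1-q_-\chi\big).$$

Put $a_t=(1-p_t)q_-\le1$ and $\theta'=\theta(1-\chi)/(1+K'\chi)$. For $P_t=p_tQ_t+(1-p_t)S$ we obtain

$$P_th_\theta\le\min\big((1+K'\chi)f/\theta,\ 1-a_t\chi\big)\le(1-a_t\chi)\,h_{\theta'}.\tag{8}$$

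Define $\theta_0=\max f$, $\theta_{j+1}=\theta_j'$ and $\chi_j=\chi(\theta_j)$. The sequence $\chi_j$ is nonincreasing. Its sum is infinite, since otherwise $\theta_j$, and hence $\chi_j$, would stay bounded away from zero. Apply (8) at times $t,t-1,\dots,1$ and use (U) on blocks of length $t_0$. This gives

$$\frac{Ef(X_t)}{\max f}\le\prod_{j=0}^{t-1}(1-a_{t-j}\chi_j)\le\exp\Big(-q_-\delta\sum_{1\le i\le t/t_0}\chi_{it_0}\Big)\longrightarrow0.\qquad\square$$

*Remark 3* Theorem 4 cannot be strengthened to almost sure convergence. Take uniform PRS on $[0,1]$ with $f(x)=x$, $T(x)=\min(x+x^2,1)$ and $X_0>0$. Then (C) holds with $K=2$. At $x\le1/2$, the expected increment of $-\log X_t$ is $(1-p)x-p\log(1+x)$. For $p>1/2$ this is negative on some interval $(0,\varepsilon]$. Started in that interval and stopped on leaving it, $-\log X_t$ is a nonnegative supermartingale, so it cannot tend to infinity. Hence $\operatorname{Prob}(X_t\to0)=0$.

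## 7

When no constant weight works, one can let $p_t\to0$. This always gives stochastic convergence, because for every $N\le t$

$$\operatorname{Prob}(v(X_t)\ge u)\le\sum_{t-N<i\le t}p_i+(1-q_-u)^N .$$

Almost sure convergence is obvious if $\sum p_t<\infty$, since the mutations then stop. For mutations of bounded expansion, a decay slower than any power of $t$ is already enough.

**Theorem 5** *Let $p_t\in(0,1)$ satisfy $(\log p_t)^2/\log t\to c\in(0,\infty)$, and let $\Lambda>1$.*

1. *Assume that $c>2\log\Lambda$ and:*

   (E1) *There is $u_0>0$ such that $v(T(x,y))\le\Lambda v(x)$ for all $y$, whenever $v(x)\le u_0$.*

   *Then $\operatorname{Prob}(X_t\to A^\star)=1$ for every initial distribution.*

2. *Assume that $c<2\log\Lambda$ and:*

   (E2) *There are $u_0,\kappa>0$ such that $\int_{\{v<u\}}Q(x,\{v\ge\Lambda u\})\,\nu(\mathrm dx)\ge\kappa u$ for $0<u\le u_0$.*

   (E3) *For some $s>0$ with $\sup_tp_t\le1/(1+s)$, all moments of $L_s$ under $\nu$ are finite.*

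   *If $X_0$ has distribution $\nu$, then $\operatorname{Prob}(X_t\to A^\star)=0$.*

*Proof of statement 1* Fix $0<u<\min(u_0,1)$ and a large $t$. Put

$$u_j=u\Lambda^{-j},\qquad\bar p=\max_{t/2<i\le t}p_i\le\frac12,\qquad J=\left\lfloor\frac{\log(1/\bar p)}{\log\Lambda}\right\rfloor .$$

Read the steps $i\in(t/2,t]$ backwards. Say that step $i$ belongs to stage $j$ if there are exactly $j$ mutations among the steps $i+1,\dots,t$. Thus each mutation ends a stage.

Suppose $v(X_t)>u$. Search steps do not increase $v$, so (E1) and induction give $v(X_i)>u_j$ for every step $i$ of stage $j$. In particular, stage $j$ contains no blind proposal in $\{v\le u_j\}$.

The types of the steps and the values of the blind proposals are independent over time. So, given the stages already read, the probability that stage $j$ ends before such a proposal is met is at most $2\bar p/(q_-u_j)$. If $v(X_t)>u$ and fewer than $J$ stages are completed, then $(t/2,t]$ contains no blind proposal in $\{v\le u_J\}$. Hence

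$$\operatorname{Prob}(v(X_t)>u)\le\prod_{j=0}^{J-1}\frac{2\bar p\Lambda^j}{q_-u}+\Big(1-\frac{q_-u_J}2\Big)^{t/2}.$$

The second term is summable in $t$, because $u_J\ge u\bar p=t^{-o(1)}$. The logarithm of the first term is

$$-J\log(1/\bar p)+\frac{J^2}2\log\Lambda+O(J)=-\Big(\frac c{2\log\Lambda}+o(1)\Big)\log t .$$

So the first term is summable too. The Borel–Cantelli lemma gives $\limsup v(X_t)\le u$ almost surely, and $u$ was arbitrarily small. □

*Proof of statement 2* We may assume $q_+u_0\le1/8$. Put $a=c/(2\log\Lambda)<1$. Let $N\to\infty$, and put

$$\omega=\sqrt{c\log N},\qquad\underline p=\min_{t\le2N}p_t=e^{-\omega+o(\omega)},\qquad m=\lfloor N\underline p^2\rfloor=N^{1-o(1)} .$$

The maximum $\bar p$ of $p_t$ over $[m/2,2N]$ is also $e^{-\omega+o(\omega)}$.

*Step 1.* We show that the algorithm often visits levels comparable with the weight on the logarithmic scale. For $\ell>1$ and $\eta=\underline p^{(\ell+1)/(\ell-1)}$, Hölder's inequality gives

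$$\int_{\{v<\eta\}}L_s\,\mathrm d\nu\le\|L_s\|_{L^\ell(\nu)}\,\underline p^{1+1/\ell}.$$

By (E3), letting $\ell$ grow slowly enough with $N$, we obtain $\eta=e^{-\omega+o(\omega)}$ for which this integral is $o(\underline p)$.

Let $\tau$ be the time of the $m$th visit to $\{v\ge\eta\}$. Lemma 3, with $u=\eta$ and $V\le m$, gives $E(\tau\wedge N-\sigma)^+=o(N)$. Also $\sigma<\infty$ almost surely, by (3) and $\sum p_t=\infty$. Therefore

$$\operatorname{Prob}(\tau<N)\longrightarrow1.\tag{9}$$

*Step 2.* We estimate the probability of climbing from level $\eta$ to level $u_0$ at times in $[m/2,2N]$. For $u\in[\eta,u_0]$ put $z=\bar p+q_+u\le1/4$ and $k=\lceil1/(4z)\rceil$.

Call a step *quiet* if it is a search step whose proposal lies in $\{v\ge u\}$. Given the past, a step is quiet with probability at least $1-z$, and $(1-z)^k\ge1/2$. Quiet steps keep a point of $\{v\ge u\}$ in that set, and they do not move a point of $\{v<u\}$.

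Starting in $\{v\ge u\}$, consider the following sequence of events:

- fewer than $k$ quiet steps;
- a blind proposal in $\{v<u\}$;
- fewer than $k$ quiet steps;
- a mutation into $\{v\ge\Lambda u\}$.

Different numbers of quiet steps give disjoint events. By (E2), their total probability is at least

$$\Big(\frac k2\Big)^2\,\frac{q_-}2\,\underline p\,\kappa u\ \ge\ \frac{q_-\kappa}{128}\,\frac{\underline p\,u}{z^2}.$$

For $u=\eta\Lambda^j\le u_0$ this is at least $\Lambda^{-j}e^{-o(\omega)}$, uniformly in $j\ge0$.

Let $J$ be the least integer with $\eta\Lambda^J>u_0$, so that $J\sim\omega/\log\Lambda$. Put $W=2J\lceil1/\bar p\rceil=N^{o(1)}$. We use the sequence above successively for $j=0,\dots,J-1$. It follows that, from any visit to $\{v\ge\eta\}$ at a time in $[m/2,N]$, the algorithm reaches $\{v>u_0\}$ within $W$ steps with conditional probability at least

$$\exp\Big(-\frac{J^2}2\log\Lambda-o(\omega^2)\Big)=N^{-a+o(1)} .$$

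*Step 3.* Start an attempt to climb at the first visit to $\{v\ge\eta\}$ at a time not smaller than $m/2$. Start each further attempt at the first visit at least $W$ steps after the previous start. On $\{\tau<N\}$, at least $m'=\lfloor m/(3W)\rfloor=N^{1-o(1)}$ attempts start by time $N$.

By Step 2, the probability that $m'$ attempts start by time $N$ and all of them fail is at most $(1-N^{-a+o(1)})^{m'}$, which tends to $0$. Together with (9), this gives

$$\operatorname{Prob}\big(v(X_t)>u_0\text{ for some }t\ge m/2\big)\longrightarrow1 .$$

Since $m\to\infty$, almost surely $v(X_t)>u_0$ infinitely often. □

The two statements meet for expanding iterated function systems. Let $A$ be the closed unit ball in $\mathbb R^n$ and let $\nu$ be uniform. Assume that $A^\star=\{0\}$ and $f(x)=\|x\|^2+o(|x|^2)$, where $\|\cdot\|^2$ is a positive definite quadratic form.

Let the mutation apply one of finitely many continuous maps $T_i:A\to A$, with probabilities $\alpha_i>0$. Assume that $T_i^{-1}(0)=\{0\}$, that $T_i$ has an invertible derivative $M_i$ at $0$, and that

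$$\sum_i\alpha_i\log\|M_ix\|>0\quad\text{whenever }\|x\|=1.\tag{10}$$

Write $\|M_i\|$ for the operator norm induced by $\|\cdot\|$.

**Corollary 2** *This algorithm is divergent with every constant weight in $(0,1)$. Let $X_0$ be uniform, and let $p_t\in(0,1)$ satisfy $(\log p_t)^2/\log t\to c\in(0,\infty)$. Then*

$$\operatorname{Prob}(X_t\to0)=\begin{cases}1,&c>c^\star,\\0,&c<c^\star,\end{cases}\qquad\text{where }c^\star=2n\log\max_i\|M_i\| .$$

*Proof* Let $g(x)=\log(R/\|x\|)$, where $R=\max_A\|\cdot\|$. By (10) and compactness of the unit sphere, $Qg-g$ is bounded above by a negative constant in a punctured neighborhood of $0$. Outside this neighborhood $Qg$ is bounded, because $T_i^{-1}(0)=\{0\}$, and $r$ is bounded away from zero. So for every $s>0$, Lemma 1 gives $L_s\le C_1g+C_2$ with suitable constants. This proves (E3), and statement 2 of Theorem 1 gives divergence for constant weights.

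Put $\Lambda^\star=\max_i\|M_i\|^n>1$. We have $v(x)\sim C\|x\|^n$ as $x\to0$, for some $C>0$. Hence (E1) holds for every $\Lambda>\Lambda^\star$.

For $1<\Lambda<\Lambda^\star$, choose $i$ and a closed ball $D$ of positive radius inside the open set $\{\|x\|<1,\ \|M_ix\|^n>\Lambda\}$. For small $u$, the set $(u/C)^{1/n}D$ lies in $\{v<u\}$, has measure proportional to $u$, and is sent by $T_i$ into $\{v\ge\Lambda u\}$. This gives (E2), and Theorem 5 completes the proof. □

*Remark 4* The critical constant depends on the largest one-step expansion, and not on the probabilities $\alpha_i$ or on the growth of long products of the $M_i$. Step 2 of the proof of Theorem 5 shows why: between two mutations, the search itself can move the point into the most strongly expanded direction. We make no claim about the case $c=c^\star$.
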